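# Deterministic Identification over Compound MIMO Broadcast Channels: Interference Alignment Below the Noise Level and Its Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic identification over a real, peak-limited Gaussian broadcast channel with $N_T$ transmit antennas and $K\ge2$ receivers of $r$ antennas each, where $r$ divides $N_T$. Each receiver's channel matrix is one of $J$ generic candidates. The receiver knows which one, and the transmitter does not. Errors are maximal over all messages, and rates are measured on the scale $n\log n$. We determine the capacity region when $K\le N_T/r+1$ and $J\ge N_T/r$, and for every $K$ in the limit $J\to\infty$. In both cases the sum capacity is
$$\min\Big\{\frac{KN_Tr}{2(N_T+(K-1)r)},\ \frac{N_T+r}{4}\Big\}.$$
The codes exploit real interference alignment although no receiver can decode the interference. The second term comes from a converse that pairwise distance arguments cannot give. It shows that identification capacity can be strictly smaller than half the Shannon degrees of freedom.

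## I. Introduction

In identification, a receiver only has to decide whether a message of its choice was sent [1]. Over the Gaussian channel, deterministic identification (DI) codes of length $n$ can have $\exp(Rn\log n)$ messages [2]. After the rate $3/8$ was reached in [3], Colomer, Deppe, Boche and Winter [4] proved that the capacity under a block power constraint is $1/2$. Salariseddigh and Deppe [5] placed the capacity of a peak-limited MIMO channel of rank $r$ between $r/4$ and $r/2$. They pointed out the parallel with the multiplexing gain of transmission, and asked about broadcast channels and imperfect channel knowledge.

This parallel suggests a general law. Two codewords can be told apart once their received distance is a large constant, that is, about $n^{-1/2}$ per symbol. This is the resolution of a transmission code at signal-to-noise ratio $n$. One would therefore expect the DI capacity of a Gaussian network to be half its number of degrees of freedom (DoF).

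The compound broadcast channel is a demanding test of this law. Its known DoF-optimal schemes use real interference alignment, in which each receiver decodes the aligned interference. A DI receiver works at a fixed signal-to-noise ratio, so it cannot decode interference of entropy $\Theta(n\log n)$.

We prove the capacity results stated in the abstract, for almost every channel and under the maximal error criterion. For single-antenna receivers they have the following consequences.

- If $K\le N_T+1$ and $J\ge N_T$, the DI sum capacity is exactly half the sum DoF.
- If $K>N_T+1$, the DI sum capacity tends to $(N_T+1)/4$ as $J\to\infty$. Half the sum DoF, in contrast, approaches $N_T/2$ as $K$ grows.

For achievability, the transmitter appends short bilinear checks of the signal that each receiver would see without noise. The checks are computed in a number field of large degree. As a result, the interference contributes to a test either exactly zero or an amount large enough to detect.

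For the converse, we show that a test cannot distinguish certain mixtures of nearby codewords from their means. These means fill a set of large volume, whatever the arithmetic structure of the code. Hence alignment stops helping at distances below $n^{1/4}$.

### A. Related Works

The compound broadcast channel was studied by Weingarten, Shamai and Kramer [6]. For $r=1$ and $J\ge N_T$, its sum DoF is $N_TK/(N_T+K-1)$ for almost every channel [7], [8]. The proof uses real interference alignment [9]. We take our monomial signal sets from these works, and our first outer bound adapts their converse.

Identification over compound MIMO broadcast channels with randomized encoders is treated in [10], and DI over multiple-access channels in [11]. The closest work on our scale is the single-user work [3]–[5], and the idea of testing a codeword layer by layer comes from [3], [4]. Lattices from class field towers have been used for packing and transmission [12], [13]. Our converse uses Gaussian side observations in the manner of stochastic localization [14], [15].

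### B. Notations

Logarithms are natural and $[\![M]\!]=\{1,\dots,M\}$. Matrices are identified with vectors when convenient. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. The positive constants $c,C$ may change from line to line and may depend on every fixed parameter, but not on $n$. Throughout, $n$ is sufficiently large.

## II. System Model

There are $K\ge 2$ receivers with $r$ antennas each. The transmitter has $N_T=ar$ antennas, where $a$ is a positive integer. In state $j\in[\![J]\!]$, receiver $k$ observes
$$\mathbf Y=\mathbf H_{k,j}\mathbf X+\mathbf Z,\qquad \mathbf H_{k,j}\in\mathbb R^{r\times N_T}.$$
The input $\mathbf X\in\mathbb R^{N_T\times n}$ satisfies $\|\mathbf X\|_\infty\le\sqrt{P_{\max}}$, and $\mathbf Z$ has independent standard normal entries. The state is constant over the block. All parties know the lists of matrices, and each receiver also knows its own state.

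The vector $\mathbf h$ collects the entries of all $KJ$ matrices. "Almost every channel" refers to Lebesgue measure on $\mathbf h$. The *variables of user $k$* are the entries of $\mathbf H_{k,1},\dots,\mathbf H_{k,J}$.

## III. Coding Scheme and Preliminaries

**Definition 1 (Identification code).** An $(n,M_1,\dots,M_K,e_1,e_2)$-code assigns an admissible input $\mathbf c(\mathbf i)$ to each $\mathbf i=(i_1,\dots,i_K)\in\prod_k[\![M_k]\!]$. It has decoding sets $\mathcal D_{k,j,i}$ such that, for all $\mathbf i,k,j$ and all $i\ne i_k$,
$$\Pr\big(\mathbf H_{k,j}\mathbf c(\mathbf i)+\mathbf Z\notin\mathcal D_{k,j,i_k}\big)\le e_1,\qquad \Pr\big(\mathbf H_{k,j}\mathbf c(\mathbf i)+\mathbf Z\in\mathcal D_{k,j,i}\big)\le e_2 .$$

**Definition 2 (Capacity region).** A tuple $(R_1,\dots,R_K)\ge0$ is achievable if, for all $e_1,e_2>0$ and all large $n$, there is such a code with $\log M_k\ge R_k\,n\log n$ for every $k$. The capacity region $\mathcal C$ is the closure of the set of achievable tuples.

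### A. Number-Field Lattices

Infinite 2-class field towers [16], [17] provide totally real number fields of degrees $p=p_0,2p_0,4p_0,\dots$ whose discriminants are at most $C^p$. Embed the ring of integers of such a field in $\mathbb R^p$ by its real embeddings. The image $\mathcal O$ is a lattice of covolume at most $C^p$, and it is closed under the coordinatewise product $\odot$.

The coordinates of a nonzero $x\in\mathcal O$ multiply to a nonzero integer. Therefore
$$\|x\|\ge\sqrt p,\qquad \|x\|_\infty\ge1. \tag{1}$$
Let $\mathcal O(Q)=\{x\in\mathcal O:\|x\|_\infty\le Q\}$. By averaging, some cube of side $Q$ contains at least $(cQ)^p$ lattice points. Taking differences gives
$$|\mathcal O(Q)|\ge(cQ)^p. \tag{2}$$

### B. Aligned Signals

Fix a set $\mathcal A\subseteq[\![K]\!]$ of $\kappa\ge1$ active users and an integer $L\ge2$. Each inactive user has one message and always accepts.

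Let $\mathcal B_l$ be the set of monomials in the variables of all users other than $l$ in which every such variable has exponent in $\{2,\dots,L+1\}$. Define $\mathcal B_l^+$ in the same way with exponents in $\{2,\dots,L+2\}$. For $k\in\mathcal A$ put
$$\mathcal I_k=\bigcup_{l\in\mathcal A\setminus\{k\}}\mathcal B_l^+,\qquad D=|\mathcal B_k|,\qquad E=|\mathcal I_k|.$$
The union is disjoint, so $D$ and $E$ do not depend on $k$. As $L\to\infty$, we have $D\to\infty$ and $E/D\to\kappa-1$.

Fix $q,\eta>0$ and set
$$Q=n^q,\qquad \beta=n^\eta,\qquad b_\ell=Q^{-E-1}\beta^{-E-2-\ell}\quad(\ell\ge1).$$
Let $S$ be the least $\ell\ge 1$ with $b_\ell\le Q^{-aD-E-1}/\beta$. Then $S$ is independent of $n$, and
$$Q^{-aD-E-1}\beta^{-E-3}\le b_S\le Q^{-aD-E-1}\beta^{-1}. \tag{3}$$
Fix an integer $m_0>KJS+1$. Choose a field degree $p$ with $n/(2m_0)<p\le n/m_0$, and let $m=\lfloor n/p\rfloor-KJS$. Then
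$$m\le2m_0,\qquad mp\ge n\big(1-(KJS+1)/m_0\big). \tag{4}$$
A codeword consists of $m$ data blocks and at most $KJS$ check blocks, each of length $p$. The remaining symbols are zero.

A *label* of user $k$ is a family $(\alpha_\nu)_{\nu\in\mathcal B_k}$ with $\alpha_\nu\in\mathcal O(Q)^{N_T\times m}\subset\mathbb R^{N_T\times mp}$. Its *signal* is
$$\mathbf x_k=\gamma\sum_{\nu\in\mathcal B_k}\nu(\mathbf h)\,\alpha_\nu,\qquad \gamma=c_0/Q .$$
The constant $c_0>0$ is chosen so that $\sum_{k\in\mathcal A}\mathbf x_k$ always meets the peak constraint. Define
$$\Lambda_k(Q')=\Big\{\gamma\sum_{\nu\in\mathcal I_k}\nu(\mathbf h)\,w_\nu:\ w_\nu\in\mathcal O(Q')^{r\times m}\Big\}.$$
For $l\neq k$, multiplication by an entry of $\mathbf H_{k,j}$ maps $\mathcal B_l$ into $\mathcal B_l^+$. Hence, in every state,
$$\mathbf H_{k,j}\sum_{l\in\mathcal A\setminus\{k\}}\mathbf x_l\in\Lambda_k(N_TQ). \tag{5}$$

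**Lemma 1 (Separation).** For almost every channel and every choice of the parameters above, the following hold for all $k\in\mathcal A$ and all $j$.

(i) If $Q'\ge1$ and $(w_\nu)_{\nu\in\mathcal I_k}$ is a nonzero family in $\mathcal O(Q')$, then
$$\Big\|\gamma\sum_\nu\nu(\mathbf h)w_\nu\Big\|\ge c\sqrt p\,Q^{-1}(Q')^{-E}.$$

(ii) If $\mathbf x,\mathbf x'$ are the signals of distinct labels of user $k$ and $\mathbf w\in\Lambda_k(2N_TQ)$, then
$$\|\mathbf H_{k,j}(\mathbf x-\mathbf x')+\mathbf w\|\ge c\sqrt p\,Q^{-aD-E-1}.$$

*Proof.* See Appendix A. ∎

### C. Encoding

Define a set of points with layered expansions,
$$\mathcal T=\Big\{\sum_{\ell=1}^S b_\ell\,\mathbf g_\ell+b_S\,\boldsymbol\xi:\ \mathbf g_\ell\in\mathcal O(\beta/16)^{r\times m},\ \|\boldsymbol\xi\|_\infty\le\tfrac18\Big\}\subset\mathbb R^{r\times mp}.$$
We call the $\mathbf g_\ell$ *digits*. For each $\ell$, such a point equals $\sum_{\ell'\le\ell}b_{\ell'}\mathbf g_{\ell'}+b_\ell\boldsymbol\xi_\ell$, where $\boldsymbol\xi_S=\boldsymbol\xi$ and $\boldsymbol\xi_{\ell-1}=(\mathbf g_\ell+\boldsymbol\xi_\ell)/\beta$. Downward induction gives $\|\boldsymbol\xi_\ell\|_\infty\le1/8$. By (1), the digits of a point are therefore unique.

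Fix shifts $\boldsymbol\tau_{k,j}$ with $\|\boldsymbol\tau_{k,j}\|_\infty\le C$, to be chosen in Section IV-C. The messages of user $k$ are those labels whose signals satisfy
$$\mathbf H_{k,j}\mathbf x_k-\boldsymbol\tau_{k,j}\in\Lambda_k(Q)+\mathcal T\qquad\text{for all }j. \tag{6}$$
Now fix $k,j$ and drop them from the notation. For a message $i$, fix a representation in (6) and let $\mathbf g_\ell(i)$ be the digits of its $\mathcal T$-component.

View $\mathbf y\in\mathbb R^{r\times mp}$ as $rm$ blocks $\mathbf y_u\in\mathbb R^p$, and define
$$\mathbf g\circ\mathbf y=\sum_{u=1}^{rm}\mathbf g_u\odot\mathbf y_u\in\mathbb R^p.$$
The coordinates of $\mathbf g\circ\mathbf y$ sum to $\langle\mathbf g,\mathbf y\rangle$. The *check maps* of message $i$ are
$$\chi_{i,\ell}(\mathbf y)=\mathbf g_\ell(i)\circ\Big(\mathbf y-\boldsymbol\tau-\sum_{\ell'<\ell}b_{\ell'}\mathbf g_{\ell'}(i)-\tfrac12b_\ell\,\mathbf g_\ell(i)\Big),\qquad \ell\in[\![S]\!].$$

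Given $\mathbf i$, the transmitter sends $\mathbf x=\sum_{k\in\mathcal A}\mathbf x_k$ in the data blocks. For every $k\in\mathcal A$, $j$ and $\ell$, it sends
$$\beta^{-2}\chi_{i_k,\ell}(\mathbf H_{k,j}\mathbf x)$$
from its first antenna in a separate check block. These entries are $O(1/\beta)$, so the peak constraint holds.

### D. Decoding

Receiver $k$ in state $j$ takes the output of its first antenna in check block $(k,j,\ell)$ and multiplies it by $\beta^2/[\mathbf H_{k,j}]_{11}$. The denominator is nonzero for almost every channel. Call the result $\hat\chi_\ell$. To test a message $i'$, the receiver forms
$$\Xi_\ell=\hat\chi_\ell-\chi_{i',\ell}(\mathbf Y_{\rm data})\in\mathbb R^p .$$
The coordinates of $\Xi_\ell$ are independent Gaussians. Their variances $\sigma_{\ell,t}^2\le C\beta^4$ do not depend on the transmitted messages. The receiver accepts $i'$ if, for every $\ell\in[\![S]\!]$,
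$$\sum_{t=1}^p\Xi_{\ell,t}\le\beta^3\sqrt p\qquad\text{and}\qquad\|\Xi_\ell\|^2-\sum_{t=1}^p\sigma_{\ell,t}^2\le\beta^5\sqrt p. \tag{7}$$

## IV. Main Results

### A. Capacity Theorem

Define the polytopes
$$\mathcal P=\Big\{R\in\mathbb R_+^K:\ (a-1)R_k+\sum_{l=1}^KR_l\le\frac{N_T}2\ \text{ for all }k\Big\},$$
$$\mathcal R=\Big\{R\in\mathcal P:\ \sum_{l=1}^KR_l\le\frac{N_T+r}4\Big\}.$$
Put $v=rN_T$ and $J_s=\binom{s+v-1}{v-1}$.

**Theorem 1.** Let $K\ge2$, $N_T=ar$ and $J\ge a$. For almost every channel,
$$\mathcal R\subseteq\mathcal C\subseteq\mathcal P .$$
Moreover, for each integer $s\ge1$ with $J_s\le J$, every $R\in\mathcal C$ satisfies
$$\sum_{k=1}^KR_k\le\frac{N_T+r}{4}+\frac{r(K-1)(v-1)}{4(s+v-1)}. \tag{8}$$
Both outer bounds hold even for fixed errors with $e_1+e_2<1$.

The converse is proved in Section IV-B and achievability in Section IV-C.

**Corollary 1 (Few users).** Under the assumptions of Theorem 1, if $K\le a+1$, then $\mathcal C=\mathcal P=\mathcal R$ for almost every channel.

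*Proof.* Adding the $K$ inequalities of $\mathcal P$ gives $\sum_kR_k\le KN_T/(2(a+K-1))$, with equality at the symmetric point. The claim follows from
$$\frac{KN_T}{2(a+K-1)}-\frac{N_T+r}{4}=\frac{r(a-1)(K-a-1)}{4(a+K-1)}.\qquad∎$$

**Corollary 2 (Any number of users).** Let $K\ge 2$ and $N_T=ar$. Draw the matrices $\mathbf H_{k,j}$, $j=1,2,\dots$, independently from distributions with densities. Almost surely, the capacity regions for the first $J$ states decrease to $\mathcal R$ as $J\to\infty$.

*Proof.* Adding states cannot enlarge the region. Apply Theorem 1 and let $s\to\infty$. ∎

The gap to the DoF already appears at finite $J$. For $N_T=2$, $r=1$, $K=4$ and $J=16$, the DI sum capacity lies in $[3/4,\,51/64]$, whereas half the sum DoF is $4/5$.

**Remark.** No argument based only on distinguishing pairs of codewords can prove (8) in general. Take $\mathcal A=[\![K]\!]$ and $q(aD+E+1)<1/2$, and keep all labels. By (5) and Lemma 1(ii), tuples with different $k$-th messages have received distance tending to infinity at receiver $k$, in every state. By (2), the rates of these codebooks approach the symmetric point of $\mathcal P$, for every $K$.

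### B. Converse Proof via Posterior Means

Fix a sequence of codes with $e_0=1-e_1-e_2>0$.

**The bound $\mathcal P$.** The total variation distance between $\mathcal N(u,\mathbf I)$ and $\mathcal N(u',\mathbf I)$ is at most $\|u-u'\|/2$. Thus $i_k\ne i_k'$ implies
$$\|\mathbf H_{k,j}(\mathbf c(\mathbf i)-\mathbf c(\mathbf i'))\|\ge2e_0\qquad\text{for all }j. \tag{9}$$
Let $W=(W_1,\dots,W_K)$ be a uniform message tuple, and fix $k$. Let $\hat U_j$ be the entrywise quantization of $\mathbf H_{k,j}\mathbf c(W)$ with step $c/\sqrt n$. Then $H(\hat U_j)\le\frac r2n\log n+O(n)$.

For small $c$, (9) shows that each $\hat U_j$ determines $W_k$. For almost every channel, the matrix obtained by stacking $\mathbf H_{k,1},\dots,\mathbf H_{k,a}$ is invertible. So $(\hat U_1,\dots,\hat U_a)$ determines $\mathbf c(W)$ to within distance $O(c)$, and by (9) it determines $W$. Hence
$$\sum_{l\ne k}\log M_l=H(W|W_k)\le\sum_{j=1}^aH(\hat U_j|W_k)\le a\Big(\frac r2n\log n-\log M_k\Big)+O(n).$$
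This proves $\mathcal C\subseteq\mathcal P$. In particular, $\log M_k=O(n\log n)$.

**The sum bound.** Put $\rho=n^{1/4}/\log n$. Partition the input cube into at most $(C\sqrt n/\rho)^{N_Tn}$ cubes of side at most $\rho/\sqrt n$. From now on, let $W$ be uniform on the tuples whose codewords lie in the most populated cube. Its components need not be independent. We have
$$\sum_k\log M_k\le\frac{N_T}4n\log n+H(W)+o(n\log n). \tag{10}$$

The vector $U_{k,j}=\mathbf H_{k,j}\mathbf c(W)$ has dimension $rn$ and ranges over a set of diameter at most $C\rho$. For any random variable $F$ jointly distributed with $W$, define
$$f_{k,j}(F)=\tfrac12\,\mathbb E\log\det\big(\mathbf I+n\operatorname{Cov}(U_{k,j}\mid F)\big).$$
The arithmetic–geometric mean inequality gives
$$0\le f_{k,j}(F)\le\frac r4n\log n+O(n). \tag{11}$$
Adding information to $F$ cannot increase $f_{k,j}$. This follows from the law of total covariance and the concavity of $\log\det$.

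**Lemma 2 (Entropy and covariance).** There are random variables $F_0,\dots,F_K$, where $F_0$ is constant and $F_k$ includes $(F_{k-1},W_k)$, such that for all $k,j$,
$$I(W;F_k\mid F_{k-1},W_k)=o(n\log n), \tag{12}$$
$$H(W_k\mid F_{k-1})\le f_{k,j}(F_{k-1})-f_{k,j}(F_k)+o(n\log n). \tag{13}$$

*Proof.* See Appendix B. ∎

Let $\bar f_k$ be the average of $f_{k,j}$ over $j\in[\![J_s]\!]$.

**Lemma 3 (Comparison of users).** For almost every channel, all users $k,l$ and all $F$,
$$\frac{s}{s+v-1}\,\bar f_k(F)\le\bar f_l(F)+Cn,$$
where $C$ does not depend on $F$.

*Proof.* See Appendix C. ∎

Since $F_K$ determines $W$, the chain rule and (12) give
$$H(W)=I(W;F_K)=\sum_kH(W_k|F_{k-1})+o(n\log n).$$
Average (13) over $j\in[\![J_s]\!]$, sum over $k$, and drop the term $-\bar f_K(F_K)\le0$. This yields
$$H(W)\le\bar f_1(F_0)+\sum_{k=2}^K\big[\bar f_k(F_{k-1})-\bar f_{k-1}(F_{k-1})\big]+o(n\log n).$$
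By Lemma 3, each bracket is at most $\frac{v-1}{s+v-1}\bar f_k(F_{k-1})+Cn$. Now (10) and (11) give (8). ∎

### C. Achievability Proof

We use the scheme of Section III with $\kappa\le a+1$. Choose $q,\eta>0$ so that
$$(E+7)\eta<\min\Big\{\frac12-q(aD+E+1),\ \frac14-q(E+1)\Big\}. \tag{14}$$

**Rate analysis.** Write $N=rmp$. Uniqueness of digits and (2) give
$$\operatorname{Vol}(\mathcal T)\ge\big((c\beta)^Sb_S/4\big)^N\ge(c\beta b_1)^N .$$
Points of $\mathcal T$ have maximum norm at most $\beta b_1=o(Q^{-E-1})$. By Lemma 1(i), distinct coefficient families in $\Lambda_k(Q)$ give points at maximum-norm distance at least $cQ^{-E-1}$. The corresponding translates of $\mathcal T$ are therefore disjoint, and
$$\operatorname{Vol}\big(\Lambda_k(Q)+\mathcal T\big)\ge(cQ^E\beta b_1)^N=(cQ^{-1}\beta^{-E-2})^N .$$

This set and all the points $\mathbf H_{k,j}\mathbf x_k$ lie in a cube $[-C,C]^N$. Choose the shifts independently and uniformly from $[-2C,2C]^N$. Each label then satisfies (6) with probability at least $(cQ^{-1}\beta^{-E-2})^{JN}$. Each active user has at least $(cQ)^{aDN}$ labels and has its own shifts. So the shifts can be fixed such that, for every $k\in\mathcal A$,
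$$\log M_k\ge rmp\,\big[(aD-J)q-J(E+2)\eta\big]\log n-O(n). \tag{15}$$

**Error analysis.** Fix $k\in\mathcal A$, a state $j$ and the transmitted tuple, and let $i=i_k$. By (5) and (6), the noiseless received data is
$$\mathbf u=\boldsymbol\tau+\mathbf w+\sum_{\ell=1}^Sb_\ell\,\mathbf g_\ell(i)+b_S\boldsymbol\xi,\qquad \mathbf w\in\Lambda_k\big((N_T+1)Q\big).$$
When $i'$ is tested, $\Xi_\ell$ has mean $\mu_\ell=\chi_{i,\ell}(\mathbf u)-\chi_{i',\ell}(\mathbf u)$. The first statistic in (7) has mean $\sum_t\mu_{\ell,t}$ and variance at most $C\beta^4p$. The second has mean $\|\mu_\ell\|^2$ and variance at most $C\beta^8p+C\beta^4\|\mu_\ell\|^2$.

**Type I error.** If $i'=i$, every $\mu_\ell$ is zero. Chebyshev's inequality and a union bound over the $2S$ tests bound the error by $C\beta^{-2}$.

**Type II error.** Let $i'\ne i$. The two digit strings must differ. Otherwise (6) would give
$$\|\mathbf H_{k,j}(\mathbf x_k-\mathbf x_k')+\mathbf w'\|\le b_S\sqrt N/4$$
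for some $\mathbf w'\in\Lambda_k(2Q)$, which contradicts Lemma 1(ii) and (3).

Let $\ell$ be the first layer at which they differ, and put $\boldsymbol\Delta=\mathbf g_\ell(i')-\mathbf g_\ell(i)$. Substitution in the check maps gives
$$\mu_\ell=-\boldsymbol\Delta\circ\mathbf w+b_\ell\big(\tfrac12\boldsymbol\Delta\circ\boldsymbol\Delta-\boldsymbol\Delta\circ\boldsymbol\xi_\ell\big). \tag{16}$$
Because $\mathcal O$ is a ring,
$$\boldsymbol\Delta\circ\mathbf w=\gamma\sum_{\nu\in\mathcal I_k}\nu(\mathbf h)\,(\boldsymbol\Delta\circ w_\nu),\qquad \boldsymbol\Delta\circ w_\nu\in\mathcal O(C\beta Q).$$

*Case 1: $\boldsymbol\Delta\circ\mathbf w\neq0$.* Lemma 1(i) gives $\|\boldsymbol\Delta\circ\mathbf w\|\ge c\sqrt p\,Q^{-E-1}\beta^{-E}$. The other term in (16) has norm at most $Cb_1\beta^2\sqrt p=C\sqrt p\,Q^{-E-1}\beta^{-E-1}$. By (14),
$$\|\mu_\ell\|^2\ge cp\,Q^{-2E-2}\beta^{-2E}\ge\beta^6\sqrt p .$$
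By Chebyshev's inequality, the second test in (7) passes with probability at most $C\beta^{-2}$.

*Case 2: $\boldsymbol\Delta\circ\mathbf w=0$.* By (1), each nonzero block of $\boldsymbol\Delta$ has norm at least $\sqrt p$. Each block of $\boldsymbol\xi_\ell$ has norm at most $\sqrt p/8$. Hence $|\langle\boldsymbol\Delta,\boldsymbol\xi_\ell\rangle|\le\|\boldsymbol\Delta\|^2/8$. By (3) and (14),
$$\sum_t\mu_{\ell,t}\ge\tfrac38b_\ell\|\boldsymbol\Delta\|^2\ge\tfrac38b_S\,p\ge\beta^4\sqrt p .$$
So the first test in (7) passes with probability at most $C\beta^{-2}$.

Both errors are thus $O(n^{-2\eta})$, uniformly over states and messages.

**The achieved region.** In (15), first let $m_0\to\infty$ and use (4). Then let $\eta\to0$, let $q$ approach the supremum allowed by (14), and let $L\to\infty$. Since $\kappa-1\le a$,
$$qD\to\frac1{\max\{2(a+\kappa-1),\,4(\kappa-1)\}}=\frac1{2(a+\kappa-1)} .$$
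Therefore $\mathcal C$ contains every point
$$R_{\mathcal A}=\frac{N_T}{2(a+|\mathcal A|-1)}\,\mathbf 1_{\mathcal A},\qquad1\le|\mathcal A|\le a+1 .$$
The region $\mathcal C$ is convex. Indeed, one can concatenate two codes, give each user pairs of messages, and accept a pair when both component tests accept. It remains to show that every nonzero vertex of $\mathcal R$ is one of the points $R_{\mathcal A}$.

For $a=1$, $\mathcal R$ is the simplex $\sum_kR_k\le r/2$, and the claim is clear. Let $a\ge2$.

If the sum constraint is tight at a vertex, that vertex belongs to the face
$$\Big\{0\le R_k\le r/4\ \text{ for all } k,\quad \sum_kR_k=(a+1)r/4\Big\}.$$
The vertices of this face are the points $R_{\mathcal A}$ with $|\mathcal A|=a+1$.

At any other vertex, at least $K$ of the remaining constraints are tight. The constraint $R_k\ge0$ and the $k$-th inequality of $\mathcal P$ cannot both be tight, because $N_T/2>(N_T+r)/4$. So exactly one of them is tight for each $k$. A nonzero vertex thus has the form $R_{\mathcal A}$, and the sum constraint forces $|\mathcal A|\le a+1$. This completes the proof of Theorem 1. ∎

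## V. Conclusions and Perspectives

For generic compound broadcast channels with $r\mid N_T$, we found the DI capacity region for up to $N_T/r+1$ users when $J\ge N_T/r$, and for any number of users in the limit of many states. Two resolutions govern the answer. The desired signal need only be resolved to $n^{-1/2}$ per symbol, but the arithmetic structure of interference can be exploited only down to $n^{-1/4}$ per symbol. These are the two conditions in (14).

### A. Open Problems

For $K>a+1$, $a\ge2$ and finite $J$, our bounds do not coincide. The case in which $r$ does not divide $N_T$ is also not covered. Finally, our checks require a transmitter that knows all messages. Whether real interference alignment can help identification with separate transmitters remains open.

## Appendix A. Proof of Lemma 1

We use the extremality theorem of Aka, Breuillard, Rosenzweig and de Saxcé [18], which extends that of Kleinbock and Margulis [19]. It states that a connected analytic manifold of matrices that lies in no constraining pencil is extremal. Applied locally, where a polynomial parametrization has constant rank, it gives the following.

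> Let $\Phi(\mathbf h)$ be a $d\times T$ matrix of real polynomials, with $T>d$. Suppose that every subspace $\mathcal V\subseteq\mathbb R^T$ satisfies $\max_{\mathbf h}\dim\Phi(\mathbf h)\mathcal V\ge(d/T)\dim\mathcal V$. Then for almost every $\mathbf h$ there is $c>0$ such that
> $$\|\Phi(\mathbf h)z\|\ge c\|z\|_\infty^{-T/d}\qquad\text{for all }z\in\mathbb Z^T\setminus\{0\}. \tag{17}$$

**Step 1: the rank condition.** For (i), we may assume $E>0$. Take for $\Phi$ the row of the $E$ monomials in $\mathcal I_k$. The condition holds because distinct monomials are linearly independent.

For (ii), take $d=r$, $T=N_TD+rE$ and
$$\Phi(\mathbf h)(\alpha,w)=\mathbf H_{k,j}\sum_{\nu\in\mathcal B_k}\nu(\mathbf h)\alpha_\nu+\sum_{\nu\in\mathcal I_k}\nu(\mathbf h)w_\nu,\qquad\alpha_\nu\in\mathbb R^{N_T},\ w_\nu\in\mathbb R^r .$$
Here $T/d=aD+E$. Let $\varrho=\max_{\mathbf h}\dim\Phi(\mathbf h)\mathcal V$. The condition is trivial if $\varrho=r$, so assume $\varrho<r$.

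We use the following observation twice. Suppose that a real space of polynomial vectors has evaluations of dimension at most $\varrho$ at every point. Its span over the field of rational functions then has dimension at most $\varrho$. So the space projects injectively onto some set of at most $\varrho$ coordinates.

The observation first gives $\dim(\mathcal V\cap\{\alpha=0\})\le\varrho E$.

Next, multiply the variables of user $k$ by $t$, divide $\Phi$ by $t$, and let $t\to0$. The monomials in $\mathcal B_k$ do not involve these variables, while those in $\mathcal I_k$ have degree at least two in them. In the limit, the map
$$(\alpha,w)\mapsto\mathbf H_{k,j}\sum_\nu\nu(\mathbf h)\alpha_\nu$$
still has rank at most $\varrho$ on $\mathcal V$, for every $\mathbf h$. The matrix $\mathbf H_{k,j}$ is arbitrary and $\varrho<r$. Hence the vectors $\sum_\nu\nu(\mathbf h)\alpha_\nu$ themselves span at most $\varrho$ dimensions. By the observation, the projection of $\mathcal V$ onto the $\alpha$-coordinates has dimension at most $\varrho D$.

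Thus $\dim\mathcal V\le\varrho(D+E)\le\varrho T/d$, and (17) holds in both cases. There are only countably many choices of $(\mathcal A,L,k,j)$, so one null set covers all of them.

**Step 2: from $\mathbb Z$ to $\mathcal O$.** Let $\mathbf A$ be a nonzero $T\times p$ matrix with rows in $\mathcal O(Q')$. Its rows generate a lattice of rank at most $T$. By Hermite reduction, this lattice has a basis $e_1,e_2,\dots$ such that, for all real $y_i$,
$$\Big\|\sum_iy_ie_i\Big\|\ge c_T\max_i|y_i|\,\|e_i\|\ge c_T\sqrt p\,\|y\|_\infty. \tag{18}$$
Here $c_T>0$ depends only on $T$, and the second inequality uses (1).

Write $\mathbf A=\mathbf M\mathbf B$, where the rows of $\mathbf B$ are the $e_i$ and $\mathbf M$ is a nonzero integer matrix. The rows of $\mathbf A$ have norm at most $Q'\sqrt p$, so (18) gives $\|\mathbf M\|_\infty\le Q'/c_T$. By (17), some entry of $\Phi\mathbf M$ has absolute value at least $c(Q')^{-T/d}$. Applying (18) to that row gives
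$$\|\Phi\mathbf A\|\ge c\sqrt p\,(Q')^{-T/d},$$
with $c$ independent of $p$.

Multiplying by $\gamma$ proves (i). For (ii), apply this bound with $Q'=2N_TQ$ to a data block in which the two labels differ. ∎

## Appendix B. Proof of Lemma 2

Put $d=rn$ and $t_0=\lceil\sqrt n\rceil$.

**Step 1: Gaussian probes.** Let $U$ be one of the vectors $U_{k,j}$, and let $G$ be side information. For $0\le t\le t_0$ define
$$\bar U=U-\mathbb E[U|G],\qquad \mathbf A=\operatorname{Cov}(U|G)+\mathbf I/n,\qquad\Gamma_t=\mathbf A^{-1}+t\mathbf I .$$
The *probe* of $U$ relative to $G$ is
$$\Theta_t=\Gamma_t\bar U+\Gamma_t^{1/2}Z',$$
where $Z'$ is a fresh standard Gaussian vector. Given $G$, the posterior of $\bar U$ after observing $\Theta_t=\theta$ is its prior reweighted by
$$\exp\big(\langle\theta,\bar u\rangle-\tfrac12\bar u^{\mathsf T}\Gamma_t\bar u\big). \tag{19}$$
Hence observing $\Theta_t$ together with $\sqrt\lambda\,U+Z''$, for another fresh Gaussian $Z''$, is equivalent to observing $\Theta_{t+\lambda}$.

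We have $\operatorname{tr}(\Gamma_t\operatorname{Cov}(U|G))\le d+Ct_0\rho^2\le Cn$ and $\Gamma_t\preceq2n\mathbf I$. These imply
$$I(W;\Theta_t\mid G)\le Cn,\qquad \mathbb E\|\Theta_t\|^2\le Cn^2 . \tag{20}$$

**Step 2: choice of $F_k$.** Start from $G_0=(F_{k-1},W_k)$. Obtain $G_{u+1}$ by adjoining to $G_u$ the probes $\Theta_{t_0}$ of $U_{k,1},\dots,U_{k,J}$ relative to $G_u$, with independent noises. By (20), each round reveals $O(n)$ nats about $W$.

The sum $\sum_jf_{k,j}(G_u)$ is nonincreasing in $u$ and lies in $[0,Cn\log n]$. So for some $u<\lceil\sqrt{\log n}\,\rceil$, it drops by at most $Cn\sqrt{\log n}$ from $u$ to $u+1$. Set $F_k=G_u$ for this $u$. Then (12) holds.

Fix $j$, write $U=U_{k,j}$ and $f=f_{k,j}$, and take probes relative to $F_k$. By Step 1, a probe with $t\le t_0$ is no more informative than one with $t=t_0$. Therefore
$$f(F_k)-f(F_k,\Theta_t)\le Cn\sqrt{\log n}\qquad(0\le t\le t_0). \tag{21}$$

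**Step 3: a posterior mean determines the message.** Let
$$\varepsilon(t)=\mathbb E\big\|U-\mathbb E[U|F_k,\Theta_t]\big\|^2 .$$
This function is nonincreasing and at most $C\rho^2$. Fix an integer $0\le t<t_0$ with
$$\varepsilon(t)-\varepsilon(t+1)\le C\rho^2/t_0=o(1).$$
Write $\Theta=\Theta_t$, and set
$$\hat U=\mathbb E[U|F_k,\Theta],\qquad V=\hat U+\frac{\Theta}{n\log n}.$$
By (20), $\mathbb E\|V-\hat U\|^2=o(1)$.

Let $\Pi$ be the conditional law of the channel output $U+Z$ given $(F_k,\Theta)$. The I-MMSE formula [20] states that the derivative of $I(U;\sqrt\lambda U+Z)$ in $\lambda$ is half the minimum mean-square error. Together with Step 1, it gives
$$\begin{aligned}\mathbb E\,D_{\rm KL}\big(\Pi\,\|\,\mathcal N(\hat U,\mathbf I)\big)&=\tfrac12\varepsilon(t)-I(U;U+Z\mid F_k,\Theta)\\&=\tfrac12\int_0^1\big[\varepsilon(t)-\varepsilon(t+\lambda)\big]\,d\lambda=o(1).\end{aligned}$$
By the inequalities of Pinsker and Markov, with probability $1-o(1)$ the total variation distance between $\Pi$ and $\mathcal N(V,\mathbf I)$ is less than $e_0/2$.

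Since $F_k$ includes $W_k$, the law $\Pi$ is a mixture of outputs that all carry the same $k$-th message. By the maximal error criterion,
$$\Pi(\mathcal D_{k,j,W_k})\ge1-e_1,\qquad \Pi(\mathcal D_{k,j,i})\le e_2\quad\text{for every }i\ne W_k .$$
So with probability $1-o(1)$, $W_k$ is the unique $i$ that maximizes the $\mathcal N(V,\mathbf I)$-measure of $\mathcal D_{k,j,i}$. This maximizer is a function of $V$ alone. Fano's inequality gives $H(W_k|V)=o(n\log n)$. Since $F_k$ includes $(F_{k-1},W_k)$,
$$H(W_k|F_{k-1})\le h(V|F_{k-1})-h(V|F_k)+o(n\log n). \tag{22}$$

**Step 4: upper bound on $h(V|F_{k-1})$.** Let $\mathbf A'=\operatorname{Cov}(U|F_{k-1})+\mathbf I/n$. Then $\operatorname{Cov}(\hat U|F_{k-1})\preceq\mathbf A'$ and $(\mathbf A')^{-1}\preceq n\mathbf I$. Bounding entropy by cross-entropy with $\mathcal N(\mathbb E[U|F_{k-1}],\mathbf A')$ yields
$$\begin{aligned}h(V|F_{k-1})&\le\tfrac12\mathbb E\log\det(2\pi\mathbf A')+d+n\,\mathbb E\|V-\hat U\|^2\\&=f(F_{k-1})-\tfrac d2\log n+O(n).\end{aligned} \tag{23}$$

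**Step 5: lower bound on $h(V|F_k)$.** Fix the value of $F_k$. By (19), the map $\Theta\mapsto V$ is the gradient of a smooth, strictly convex function, so it is injective. Its Jacobian matrix is
$$\operatorname{Cov}(U|F_k,\Theta)+\frac{\mathbf I}{n\log n}\ \succeq\ \frac{\mathbf I+n\operatorname{Cov}(U|F_k,\Theta)}{n\log n}.$$
Since $\Gamma_t\succeq\mathbf A^{-1}$, we also have
$$h(\Theta|F_k)\ge h(\Theta|F_k,U)\ge-f(F_k)+\tfrac d2\log n.$$
The change-of-variables formula and (21) now give
$$\begin{aligned}h(V|F_k)&\ge-f(F_k)+\tfrac d2\log n+2f(F_k,\Theta)-d\log(n\log n)\\&\ge f(F_k)-\tfrac d2\log n-o(n\log n).\end{aligned} \tag{24}$$
Substituting (23) and (24) into (22) proves (13). ∎

## Appendix C. Proof of Lemma 3

For a random vector $Y$, let $\psi(Y)=\frac12\log\det(\mathbf I+n\operatorname{Cov}Y)$. We use two properties of $\psi$.

- By Fischer's inequality, $\psi(Y_1,Y_2)\le\psi(Y_1)+\psi(Y_2)$, with equality for independent vectors.
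- For any matrix $\mathbf B$, we have $\psi(\mathbf BY)\le\psi(Y)+\dim(Y)\log\max\{1,\|\mathbf B\|_{\rm op}\}$.

Homogeneous polynomials of degree $s$ on $\mathbb R^{r\times N_T}$ form a space of dimension $J_s$. For almost every channel, evaluation at the first $J_s$ states of any user is an isomorphism from this space onto $\mathbb R^{J_s}$. The same holds in degree $s-1$ for any $J_{s-1}$ of these states. Indeed, the relevant determinants are nonzero polynomials in $\mathbf h$.

Fix $\mathcal J\subseteq[\![J_s]\!]$ of size $J_{s-1}$. Choose homogeneous polynomials $\pi_j$ of degree $s-1$ with $\pi_j(\mathbf H_{k,j'})=\delta_{jj'}$ for $j,j'\in\mathcal J$. Let $\mathbf X$ and $\mathbf X_j$, $j\in\mathcal J$, be independent centered Gaussian $N_T\times n$ matrices with an arbitrary common covariance $\Sigma$. Define
$$P(\mathbf H)=\mathbf H\sum_{j\in\mathcal J}\pi_j(\mathbf H)\mathbf X_j .$$

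Each entry of $P$ is homogeneous of degree $s$. Hence the values $P(\mathbf H_{k,j})=\mathbf H_{k,j}\mathbf X_j$, $j\in\mathcal J$, are linear combinations of the values $P(\mathbf H_{l,j})$, $j\le J_s$. The coefficients depend on neither $n$ nor $\Sigma$. Moreover, the covariance of $P(\mathbf H_{l,j})$ is a fixed multiple of that of $\mathbf H_{l,j}\mathbf X$. The two properties of $\psi$ give
$$\sum_{j\in\mathcal J}\psi(\mathbf H_{k,j}\mathbf X)=\psi\big((P(\mathbf H_{k,j}))_{j\in\mathcal J}\big)\le\sum_{j\le J_s}\psi(\mathbf H_{l,j}\mathbf X)+Cn .$$
Apply this with $\Sigma=\operatorname{Cov}(\mathbf c(W)|F)$, take expectations, and average over $\mathcal J$. We obtain $J_{s-1}\bar f_k(F)\le J_s\bar f_l(F)+Cn$. Since $J_{s-1}/J_s=s/(s+v-1)$, the lemma follows. ∎

## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[2] M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, "Deterministic identification over channels with power constraints," arXiv:2010.04239.

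[3] H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, "Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels," arXiv:2501.12548.

[4] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap," arXiv:2604.11782.

[5] M. J. Salariseddigh and C. Deppe, "Gaussian identification in MIMO channels," arXiv:2610.22931.

[6] H. Weingarten, S. Shamai, and G. Kramer, "On the compound MIMO broadcast channel," in *Proc. Information Theory and Applications Workshop*, 2007.

[7] T. Gou, S. A. Jafar, and C. Wang, "On the degrees of freedom of finite state compound wireless networks," arXiv:0909.4177.

[8] M. A. Maddah-Ali, "On the degrees of freedom of the compound MIMO broadcast channels with finite states," arXiv:0909.5006.

[9] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

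[10] J. Rosenberger, U. Pereg, and C. Deppe, "Identification over compound multiple-input multiple-output broadcast channels," arXiv:2110.15101.

[11] J. Rosenberger, A. Ibrahim, C. Deppe, and R. Ferrara, "Deterministic identification over multiple-access channels," arXiv:2306.11705.

[12] S. N. Litsyn and M. A. Tsfasman, "Constructive high-dimensional sphere packings," *Duke Math. J.*, vol. 54, 1987.

[13] L. Luzzi and R. Vehkalahti, "Almost universal codes achieving ergodic MIMO capacity within a constant gap," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," arXiv:1811.11530.

[15] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," arXiv:2109.00709.

[16] E. S. Golod and I. R. Shafarevich, "On the class field tower," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 28, 1964.

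[17] J. Martinet, "Tours de corps de classes et estimations de discriminants," *Invent. Math.*, vol. 44, 1978.

[18] M. Aka, E. Breuillard, L. Rosenzweig, and N. de Saxcé, "Diophantine approximation on matrices and Lie groups," *Geom. Funct. Anal.*, vol. 28, 2018.

[19] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
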